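\documentclass[10pt]{article}
\usepackage[total={6in,9.5in]}{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{palatino}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\def\A{\mathbf{A}} \def\B{\mathbf{B}} \def\D{\mathbf{D}} \def\bH{\mathbf{H}}
\def\I{\mathbf{I}} \def\K{\mathbf{K}} \def\M{\mathbf{M}} \def\bR{\mathbf{R}}
\def\bS{\mathbf{S}} \def\T{\mathbf{T}} \def\W{\mathbf{W}} \def\X{\mathbf{X}}
\def\ba{\boldsymbol{a}} \def\bb{\boldsymbol{b}} \def\bc{\boldsymbol{c}}
\def\e{\boldsymbol{e}} \def\s{\boldsymbol{s}} \def\bu{\boldsymbol{u}}
\def\bv{\boldsymbol{v}} \def\x{\boldsymbol{x}} \def\y{\boldsymbol{y}}
\def\z{\boldsymbol{z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Vr}{\mathbb{V}}
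\newcommand{\prox}{\mathrm{prox}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{On the Convergence of PnP Regularization \\ using Kernel Denoisers without Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A kernel denoiser is a proximal operator for a weighted inner product. Plug-and-Play (PnP) algorithms are known to converge when their data step is scaled to match this inner product. We extend the guarantee to an arbitrary diagonal metric, which includes the standard, unscaled algorithms. Let $\mu$ be the strong convexity index of the objective, $L$ the smoothness constant of the loss, and $\kappa$ the relative condition number of the two metrics. We prove that ISTA, ADMM, and HQS converge linearly for all steps up to $1/L$ if $\mu/L>((\kappa-1)/(\kappa+1))^2$, and that this threshold is optimal for every $\kappa$. Larger steps and FISTA are also covered. We then determine the blurs for which standard PnP-ISTA converges with \textit{every} kernel denoiser. Finally, we show that standard PnP can diverge with nonlocal means and a $3\times3$ blur, which disproves a conjecture of Banerjee and Chaudhury.
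\end{abstract}

\section{Introduction}

Plug-and-Play (PnP) methods reconstruct an image by alternating a data step with a call to a denoiser \cite{venkat,sreehari}. Their convergence is particularly well understood for kernel denoisers $\W=\D^{-1}\K$ \cite{milanfar}, the main example being nonlocal means (NLM) \cite{buades}. In the inner product weighted by $\D$, such a denoiser is the proximal operator of a convex function $\varphi$ \cite{gavaskar21}. Given a quadratic loss $\ell$ and a step size $\gamma$, this leads to the objective
\begin{equation}
\label{obj}
f(\x)=\ell(\x)+\gamma^{-1}\varphi(\x).
\end{equation}
Sinha and Chaudhury proved that $f$ is strongly convex for inpainting, deblurring, and superresolution, and deduced that the iterates and objective values converge \cite[Thm.~4.1]{source}. Linear convergence is now known for ISTA and ADMM \cite{athalye,linear}, for FISTA \cite{fista}, and for half-quadratic splitting (HQS) \cite{mukherjee}. Except for inpainting, these results need matched metrics: either $\W$ is symmetric, or the data step is \textit{scaled} by $\D^{-1}$.

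Much less is known about the standard algorithms, which use no scaling. ISTA and ADMM converge for unspecified small steps \cite{gavaskar20,banerjee}. The usual range of steps is available when $\W$ is doubly stochastic, or when the Hessian of $\ell$ is diagonal or a combination of the identity and the all-ones matrix \cite{banerjee}. There is a two-pixel example in which ADMM fails \cite[Example~A.2]{gavaskar21}, but its forward operator has entries of both signs. Whether PnP-ISTA converges with kernel denoisers for deblurring and superresolution is left open in \cite[Remark~1]{linear}. For deblurring, a positive answer would follow from \cite[Conjecture~1.1]{banerjee}.

\textbf{Contributions}. We determine how far the matching of metrics can be relaxed.
\begin{enumerate}
\item Thm.~\ref{thm:main} gives linear convergence of ISTA, FISTA, ADMM, and HQS in any diagonal metric, once the strong convexity index exceeds an explicit threshold. It also bounds the distance from the limit to the minimizer of $f$. For matched metrics the thresholds and the bound are zero, and we recover \cite[Thm.~4.1]{source} for these algorithms. The main threshold is optimal (Proposition~\ref{prop:sharp}).
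\item Thm.~\ref{thm:gain} gives an exact test for whether a stationary PnP algorithm can be destabilized by some kernel denoiser. In particular, standard PnP-ISTA converges for all kernel denoisers if and only if the blur $h$ satisfies $\|h\|_2^2\geqslant1/2$.
\item Thm.~\ref{thm:nlm} shows that all four standard algorithms can diverge with NLM itself. This answers the question in \cite{linear} and disproves the conjecture in \cite{banerjee}.
\end{enumerate}
Outside PnP, the proximal gradient method has been studied with two different metrics \cite{savanier} and with an inexact adjoint \cite{chouzenoux}. Those papers give sufficient conditions for convergence and describe the limit, and our error bound is in their spirit.

\textbf{Organization}. Sec.~\ref{backgnd} describes the denoisers and algorithms. Sec.~\ref{results} turns strong convexity into a stability test, which is applied in Sec.~\ref{convg}. Sec.~\ref{nlm} treats NLM. The two longest proofs are in the Appendix.

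\textbf{Notations}. The all-ones vector is $\e$, the standard basis vectors are $\e_i$, and $\cR(\W)$ is the range of $\W$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. Inner products and quadratic forms are extended to complex vectors as Hermitian forms, conjugate-linear in the first argument.

\section{Background}
\label{backgnd}

The loss is $\ell(\x)=\frac12\|\A\x-\bb\|_2^2$ on $\mathbb{R}^n$. We assume that $\A\e\neq\mathbf0$, as is the case in inpainting, deblurring, and superresolution. A \textit{blur} is a circular convolution whose taps are nonnegative and sum to one. A \textit{kernel denoiser} is a matrix $\W=\D^{-1}\K$, where $\D=\diag(\K\e)$ and $\K$ is symmetric, positive semidefinite, nonnegative, and irreducible, with positive diagonal. The symmetric denoisers of \cite[Corollary~3.1]{source} correspond to $\D=\I$.

The matrix $\W$ is self-adjoint for $\langle\x,\y\rangle_\D=\x^*\D\y$, with eigenvalues in $[0,1]$. Hence
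\begin{equation}
\label{q}
q(\x)=\langle\x,\z-\x\rangle_\D,\qquad \x=\W\z,
\end{equation}
defines a nonnegative quadratic form on $\cR(\W)$. Let $\varphi=q/2$ on $\cR(\W)$ and $\varphi=+\infty$ elsewhere. This is the regularizer of \cite{source}, and we use the following facts about it.

\begin{theorem}[{\cite[Proposition~3.1 and Thm.~3.3]{source}}]
\label{thm:known}
The denoiser $\W$ is the proximal operator of $\varphi$ for $\langle\cdot,\cdot\rangle_\D$. For every $\gamma>0$, the function \eqref{obj} is strongly convex, and so it has a unique minimizer $\x^\star$.
\end{theorem}

We let the data step use a second inner product $\langle\x,\y\rangle=\x^*\bH\y$, with norm $\|\cdot\|$, where $\bH$ is any positive diagonal matrix. Gradients and proximal maps of $\ell$ refer to this inner product, so that $\nabla\ell(\x)=\bH^{-1}\A^\top(\A\x-\bb)$. \textit{Scaled} PnP is the case $\bH=\D$, and \textit{standard} PnP is the case $\bH=\I$. Put
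\[
L=\lambda_{\max}(\bH^{-1}\A^\top\!\A),\qquad \Gamma=\gamma L,\qquad \B=\gamma\bH^{-1}\A^\top\!\A .
\]
Then $\B$ is self-adjoint for $\langle\cdot,\cdot\rangle$, with eigenvalues in $[0,\Gamma]$. The four algorithms named in \cite{source} are
\begin{align*}
\text{ISTA:}\quad &\x_{k+1}=\W(\x_k-\gamma\nabla\ell(\x_k)),\\
\text{FISTA:}\quad &\x_{k+1}=\W(\y_k-\gamma\nabla\ell(\y_k)),\quad \y_k=\x_k+\alpha_k(\x_k-\x_{k-1}),\\
\text{ADMM:}\quad &\x_k=\W\z_k,\quad \z_{k+1}=\z_k-\x_k+\prox_{\gamma\ell}(2\x_k-\z_k),\\
\text{HQS:}\quad &\x_{k+1}=\W\,\prox_{\gamma\ell}(\x_k).
\end{align*}
Here ADMM is in Douglas--Rachford form. In FISTA, $\x_{-1}=\x_0$, $\alpha_k\geqslant0$, and $\alpha_k\to1$. To handle these and other algorithms together, we regard them as feedback loops, as in \cite{lessard}.

\begin{definition}
A stationary scheme is a recursion
\[
\x_k=\W\big(C(\B)\s_k+\bc_1\big),\qquad \s_{k+1}=F(\B)\s_k+G(\B)\x_k+\bc_2,
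\]
whose state $\s_k$ is a finite stack of images. The row $C$, the square matrix $F$, and the column $G$ have real rational entries without poles in $[0,\Gamma]$, and $F(\beta)$ has spectral radius less than one for $\beta\in[0,\Gamma]$. The symbol of the scheme is
\[
t(\lambda,\beta)=C(\beta)(\lambda I-F(\beta))^{-1}G(\beta),\qquad |\lambda|\geqslant1,
\]
and we write $\T(\lambda)=t(\lambda,\B)$. The scheme is consistent if $t(1,\beta)=1-\beta$.
\end{definition}

The condition on $F$ says that the scheme converges when $\W=\mathbf0$. Throughout, we write $\sigma=1-1/\lambda$, so that $|\lambda|\geqslant1$ implies $|1-\sigma|\leqslant1$ and $\re\sigma\geqslant0$. The linear part of $\prox_{\gamma\ell}$ is $(\I+\B)^{-1}$, and the symbols are
\begin{equation}
\label{symbols}
t_{\rm ISTA}=\frac{1-\beta}{\lambda},\qquad
t_{\rm HQS}=\frac1{\lambda(1+\beta)},\qquad
t_{\rm ADMM}=\frac{1-\beta}{\lambda(1+\sigma\beta)}=1-\frac{\sigma+\beta}{1+\sigma\beta}.
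\end{equation}
FISTA with $\alpha_k\equiv1$ has symbol $(1-\beta)(1-\sigma^2)$. All of these are consistent except HQS, which in general does not minimize $f$ even when $\bH=\D$.

We call a scheme \textit{stable} if $\det(\I-\W\T(\lambda))$ has no zero with $|\lambda|\geqslant1$, and \textit{unstable} if it has a zero with $|\lambda|>1$. An algorithm \textit{diverges} if, for every $\bb$, the sequence $\{\x_k\}$ is unbounded for all initializations outside a proper affine subspace.

\begin{lemma}
\label{lem:loop}
(i) A stable scheme converges linearly to a limit that is independent of the initialization. An unstable scheme diverges.

(ii) Suppose that $\I-\W\T(1)$ has negative determinant on a subspace $\Vr\subset\mathbb{R}^n$ that is invariant under $\W$ and $\B$. Then the scheme is unstable. If this hypothesis holds for ISTA, then FISTA also diverges.
\end{lemma}

\begin{proof}
(i) The transition matrix is $\bR=F(\B)+G(\B)\W C(\B)$. For $|\lambda|\geqslant1$,
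\[
\det(\lambda\I-\bR)=\det(\lambda\I-F(\B))\,\det(\I-\W\T(\lambda)),
\]
and the first factor is nonzero. Thus stability means that $\bR$ has spectral radius less than one. In the unstable case, $\bR\s=\lambda\s$ for some $\s\neq\mathbf0$ and $|\lambda|>1$. We have $\W C(\B)\s\neq\mathbf0$, since $\lambda$ is not an eigenvalue of $F(\B)$. Shifting $\s_0$ by the real or imaginary part of $\s$ changes $\x_k$ by the corresponding part of $\lambda^k\W C(\B)\s$, and one of these is unbounded. So the initial states with bounded $\{\x_k\}$, if any, form a proper affine subspace.

(ii) On $\Vr$, the determinant of $\I-\W\T(\lambda)$ is real and continuous for $\lambda\in[1,\infty)$, and tends to $1$ as $\lambda\to\infty$. It therefore vanishes at some real $p>1$. For ISTA, this gives a real eigenvector $\bv$ of $\W(\I-\B)$ with eigenvalue $p$. Two runs of FISTA whose initializations differ by $\bv$ differ by $c_k\bv$ at step $k$, where $c_{-1}=c_0=1$ and $c_{k+1}=p(c_k+\alpha_k(c_k-c_{k-1}))$. By induction $c_{k+1}\geqslant pc_k$, and we conclude as in (i).
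\end{proof}

\section{Strong Convexity with Mismatched Metrics}
\label{results}

We measure the mismatch between the two metrics by
\[
\M=\bH^{-1}\D,\qquad \kappa=\frac{\max_i\M_{ii}}{\min_i\M_{ii}},\qquad \delta=\frac{\kappa-1}{\kappa+1}.
\]
For standard PnP, $\kappa$ is the ratio of the extreme row sums of $\K$. Multiplying $\K$ by a positive constant rescales $\varphi$ but leaves $\W$ unchanged. With $\bH$ fixed, we choose this constant so that
\begin{equation}
\label{normal}
1-\delta\leqslant\M_{ii}\leqslant1+\delta\qquad(1\leqslant i\leqslant n).
\end{equation}
No rescaling is needed if $\bH=\D$. Let $\mu$ be the strong convexity index of $f$ for the norm $\|\cdot\|$, that is, the largest constant such that
\begin{equation}
\label{mu}
q(\x)+\langle\x,\B\x\rangle\geqslant\gamma\mu\|\x\|^2\qquad(\x\in\cR(\W)).
\end{equation}
By Thm.~\ref{thm:known}, $\mu>0$. The next lemma applies to every stationary scheme. Its point is that a mismatch of size $\delta$ uses up only an amount of order $\delta^2$ of the strong convexity.

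\begin{lemma}
\label{lem:test}
Let $\rho_0>0$ and $0<\vartheta\leqslant1$. Suppose that for each $|\lambda|\geqslant1$ there is an $a\in\mathbb C$ such that
\begin{equation}
\label{test}
\rho:=1-\re a\geqslant\rho_0,\qquad |t(\lambda,\beta)-a|^2\leqslant\rho\,(\rho_0-\vartheta\beta)\quad(0\leqslant\beta\leqslant\Gamma).
\end{equation}
If $\vartheta\gamma\mu>\rho_0\delta^2$, then the scheme is stable.
\end{lemma}

\begin{proof}
Suppose that $\x=\W\T\x$, where $\T=\T(\lambda)$, $|\lambda|\geqslant1$, and $\|\x\|=1$. Write $c=\langle\M\x,\x\rangle$ and $m=\langle\x,\B\x\rangle$. Since $\langle\x,\cdot\rangle_\D=\langle\M\x,\cdot\rangle$, we get from \eqref{q} that
\begin{equation}
\label{energy}
c+q(\x)=\langle\M\x,\T\x\rangle .
\end{equation}
Subtracting $ac$ and taking real parts gives
\[
\rho c+q(\x)=\re\langle\M\x,(\T-a\I)\x\rangle\leqslant\frac\rho2\|\M\x\|^2+\frac1{2\rho}\|(\T-a\I)\x\|^2 .
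\]
By \eqref{normal},
\[
\|\M\x\|^2=2c-1+\|(\M-\I)\x\|^2\leqslant2c-1+\delta^2.
\]
Expanding $\x$ in an orthonormal eigenbasis of $\B$ and using \eqref{test}, we get $\|(\T-a\I)\x\|^2\leqslant\rho(\rho_0-\vartheta m)$. The terms $\rho c$ cancel, leaving
\[
2q(\x)+\vartheta m\leqslant\rho_0-\rho(1-\delta^2)\leqslant\rho_0\delta^2 .
\]
By \eqref{mu}, the left side is at least $\vartheta\gamma\mu$, a contradiction.
\end{proof}

\section{Convergence Analysis}
\label{convg}

\subsection{A given denoiser}

We can now state our main result.

\begin{theorem}
\label{thm:main}
Let $\W$ be a kernel denoiser, let $\A\e\neq\mathbf0$, and let $\bH$ be any positive diagonal matrix. Suppose that we run
\begin{enumerate}
\item[(a)] ISTA or ADMM with $\Gamma\leqslant1$, or HQS with any $\Gamma$, and
\[
\frac\mu L>\delta^2=\Big(\frac{\kappa-1}{\kappa+1}\Big)^2;
\]
\item[(b)] ISTA with $1<\Gamma<2$, and $\mu/L>\delta^2/(\Gamma(2-\Gamma))$;
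\item[(c)] ADMM with $\Gamma>1$, and $\mu/L>2\Gamma\delta^2$; or
\item[(d)] FISTA with $\Gamma\leqslant1$, and $\gamma\mu>6\kappa(\kappa-1)$.
\end{enumerate}
Then $\{\x_k\}$ converges linearly to a point $\bar\x$ that is independent of the initialization, and $f(\x_k)\to f(\bar\x)$. For ISTA, FISTA, and ADMM,
\begin{equation}
\label{bias}
\|\bar\x-\x^\star\|\leqslant\frac{\delta\,\|\nabla\ell(\x^\star)\|}{\mu-\delta\sqrt{\mu L}} .
\end{equation}
\end{theorem}

For scaled PnP we have $\kappa=1$. Each lower bound on $\mu$ then reads $\mu>0$, which holds by Thm.~\ref{thm:known}, and \eqref{bias} reads $\bar\x=\x^\star$. We prove Thm.~\ref{thm:main} in the Appendix. We do not claim that the constants in (b)--(d) are optimal. The threshold in (a), however, cannot be lowered for any $\kappa$, any step size, or any consistent scheme.

\begin{proposition}
\label{prop:sharp}
Let $\bH=\I$. For all $\kappa>1$, $\gamma>0$, and $\varepsilon>0$, there are a blur and a kernel denoiser with mismatch $\kappa$ and $\mu/L>\delta^2-\varepsilon$ for which FISTA, HQS, and every consistent scheme diverge.
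\end{proposition}

\begin{proof}
Choose a rational $\eta\in(0,\delta)$ with $\eta^2>\delta^2-\varepsilon$. Take an $N\times N$ grid, where $N$ is even and $n=N^2$ makes $n(1-\eta)/4$ an integer. Let $\ba\in\{\pm1\}^n$ be the checkerboard, and let $\A=(\e\e^\top+\ba\ba^\top)/n$. This blur averages over the pixels of the same color. It is an orthogonal projection, so $L=1$.

Let $\bv\in\{\pm1\}^n$ agree with $\ba$ on exactly $n(1-\eta)/4$ pixels of each color. Then $\e^\top\bv=0$ and $\A\bv=-\eta\ba$. Put $\D=\diag(1+\delta a_iv_i)$, which has mismatch $\kappa$ and satisfies \eqref{normal}. We have
\[
\e^\top\D\bv=\e^\top\D\ba=0,\quad \bv^\top\D\ba=n(\delta-\eta),\quad \e^\top\D\e=\bv^\top\D\bv=n(1-\delta\eta).
\]
For $0<\theta<1$, define
\[
\K=\frac{\D(\e\e^\top+\theta\,\bv\bv^\top)\D}{n(1-\delta\eta)} .
\]
This matrix is positive semidefinite with positive entries, and $\K\e=\D\e$. So $\W=\D^{-1}\K$ is a kernel denoiser whose range is spanned by $\e$ and $\bv$. On this range $\|\A\x\|_2\geqslant\eta\|\x\|_2$, and hence $\mu\geqslant\eta^2$.

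Now $\T(1)=\I-\gamma'\A$, where $\gamma'=\gamma$ for a consistent scheme and $\gamma'=\gamma/(1+\gamma)$ for HQS. The matrix $\W\T(1)$ maps into $\cR(\W)$ and has eigenvectors $\e$ and $\bv$, with eigenvalues
\[
1-\gamma'\qquad\text{and}\qquad p=\theta\Big(1+\frac{\gamma'\eta(\delta-\eta)}{1-\delta\eta}\Big).
\]
For $\theta$ close to $1$, we have $p>1$ for both values of $\gamma'$. Then $\det(\I-\W\T(1))=\gamma'(1-p)<0$, and Lemma~\ref{lem:loop} applies.
\end{proof}

\subsection{All kernel denoisers}

We next ask when scaling can be dropped with no condition on the denoiser. Let $\bH=\I$. Fix a finitely supported $h\geqslant0$ on $\Z^2$ with sum one, and a stride $s\geqslant1$. Let $N$ range over the multiples of $s$ that exceed the width of the support of $h$. Let $\A_N$ be convolution with $h$ on $\Z_N^2$, followed by subsampling with stride $s$. This is deblurring if $s=1$ and superresolution if $s>1$. Fix a stationary scheme, with $\Gamma=\gamma\sup_N\|\A_N\|_2^2$, and define its \textit{gain}
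\[
\cG=\sup_N\ \sup_{|\lambda|\geqslant1}\ \|\T_N(\lambda)\|_\infty,\qquad \T_N(\lambda)=t(\lambda,\gamma\A_N^\top\A_N).
\]

\begin{theorem}
\label{thm:gain}
If $\cG<1$, the scheme is stable for every $N$ and every kernel denoiser. If $\cG\leqslant1$, it is never unstable. If $\cG>1$ and some $\T_N(\lambda)$ is not diagonal, it is unstable for some $N$ and some kernel denoiser.
\end{theorem}

The main work lies in the last assertion, which is proved in the Appendix along with the others. It is analogous to the converse small-gain theorems of robust control \cite{dahleh}. The destabilizing element there may vary with time, whereas here it must be one fixed matrix obtained from a positive semidefinite kernel.

\begin{corollary}
\label{cor:blur}
(i) Let $s=1$ and $0<\gamma<2$. Standard PnP-ISTA converges for every $N$, every kernel denoiser, and every initialization if and only if $\|h\|_2^2\geqslant1/2$. The convergence is then linear.

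(ii) Let $s\geqslant1$, $\gamma>0$, and $\max h<1/2$. Then every consistent scheme diverges for some $N$ and some kernel denoiser.
\end{corollary}

\begin{proof}
(i) The matrix $\A_N^\top\A_N$ is stochastic, with diagonal entries $\eta=\|h\|_2^2$. Hence
\[
\cG=|1-\gamma\eta|+\gamma(1-\eta)=\max\{1-\gamma(2\eta-1),\ \gamma-1\},
\]
and Thm.~\ref{thm:gain} settles the cases $\eta\neq1/2$. Let $\eta=1/2$, so that $\cG=1$. Suppose that $\x=\W\z$ and $\z=(\I-\B)\x/\lambda$, where $|\lambda|\geqslant1$ and $\|\x\|_\infty=1$. Then $\|\z\|_\infty\leqslant1$. If $|x_i|=1$ and $\W_{ij}>0$, strict convexity of the unit disk gives $z_j=x_i$. As the diagonal entries of $\I-\B$ are nonzero, $|z_j|=1$ forces $|x_j|=1$. Then $\W_{jj}>0$ gives $x_j=z_j=x_i$. By irreducibility, $\x=\z$ is constant. This implies $\lambda=1-\gamma$, which contradicts $|\lambda|\geqslant1$.

(ii) Let $j$ index a nonzero column of $\A=\A_N$. The rows of $\A$ sum to one, so
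\[
\B_{jj}=\gamma\sum_i\A_{ij}^2<\frac\gamma2\sum_i\A_{ij}=\frac12(\B\e)_j .
\]
Thus the off-diagonal entries in row $j$ of $\B$ sum to more than $\B_{jj}$. It follows that $\T_N(1)=\I-\B$ is not diagonal and that $\|\T_N(1)\|_\infty>1$.
\end{proof}

\section{Nonlocal Means}
\label{nlm}

The kernels used so far to produce divergence were designed for that purpose. We now turn to NLM as defined in \cite{linear}, with periodic boundaries and $\bH=\I$. Fix integers $r\geqslant0$, $R\geqslant3$, and $N\geqslant2R$. Let $\zeta(p)$ be the $(2r+1)\times(2r+1)$ patch at $p\in\Z_N^2$ of a guide image with values in $[0,1]$. The NLM kernel with bandwidth $\tau$ is
\begin{equation}
\label{nlmk}
\K_{pp'}=w_{p_1-p_1'}\,w_{p_2-p_2'}\exp\big(-\|\zeta(p)-\zeta(p')\|_2^2/\tau^2\big),\qquad w_j=\max\{0,1-|j|/R\},
\end{equation}
where $|j|$ is the cyclic distance to $0$. The hat $w$ is a multiple of the autocorrelation of a box. So $\K$ is positive semidefinite by the Schur product theorem, and it defines a kernel denoiser. For large bandwidths, Thm.~\ref{thm:main} applies.

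\begin{corollary}
For each finitely supported blur $h$, there is a $\tau_1$, depending only on $h,r,R$, such that standard ISTA, ADMM, and HQS converge linearly for all $\tau>\tau_1$, all $0<\gamma\leqslant1$, all guides, and all $N$.
\end{corollary}

\begin{proof}
The exponential in \eqref{nlmk} lies in $[\theta,1]$, where $\theta=\exp(-(2r+1)^2/\tau^2)$. The row sums therefore lie in $[\theta R^2,R^2]$. Thus $\delta\leqslant1-\theta$, and the normalization \eqref{normal} divides $\K$ by at most $R^2$. Since $1/\omega-1\geqslant1-\omega$ for each nonzero eigenvalue $\omega$ of $\W$, we have on $\cR(\W)$ that
\[
q(\x)\geqslant\x^\top(\D-\K)\x\geqslant\frac{\theta}{2R^2}\sum_{p,p'}w_{p_1-p_1'}w_{p_2-p_2'}(x_p-x_{p'})^2 .
\]
Passing to Fourier series and using $\gamma\leqslant1$, we get $\mu\geqslant\theta\mu_0$, where
\[
\mu_0=\min_{\nu\in[-\pi,\pi]^2}\Big(|\hat h(\nu)|^2+1-\frac{\hat w(\nu_1)\hat w(\nu_2)}{R^2}\Big).
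\]
The fraction is less than $1$ except at $\nu=0$, where $\hat h=1$. So $\mu_0>0$. As $L=1$, condition (a) holds once $\theta\mu_0>(1-\theta)^2$.
\end{proof}

For small bandwidths, convergence can fail for every choice of $r$ and $R$.

\begin{theorem}
\label{thm:nlm}
Let $\A$ be the $3\times3$ blur $\frac1{16}(1,2,1)^\top(1,2,1)$, and let $0<\gamma_0\leqslant\gamma_1$. Let $N$ be odd, with $N\geqslant\max\{2r+7,\ R(10+\gamma_1)\}$. Take the guide whose value at $p$ is $\xi(p_1)/N$, where
\[
\xi(j)=|j|\bmod2\quad\text{if }|j|\leqslant r+2,\qquad \xi(j)=|j|\quad\text{otherwise}.
\]
There is a $\tau_0>0$ such that, for all $0<\tau<\tau_0$ and $\gamma\in[\gamma_0,\gamma_1]$, standard ISTA, FISTA, ADMM, and HQS diverge, as does every consistent scheme.
\end{theorem}

\begin{proof}
We identify images that depend only on $p_1$ with vectors on $\Z_N$. On these vectors, $\A$ is convolution with $(1,2,1)/4$, which is symmetric and, as $N$ is odd, invertible. Also, $\W$ acts as one-dimensional NLM, since the sum over $p_2'$ cancels in the normalization. The guide is even, so the space $\Vr$ of even vectors is invariant under $\A$ and $\W$.

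\textit{The limit $\tau\to0$.} In this limit, only pairs of equal patches keep their weight. For $|j|\leqslant2$, the patch of $\xi$ at $j$ has entries $0$ and $1$, and two such patches are equal exactly when their centers have the same parity. For $|j|\geqslant3$, the patch covers a position $i$ with $|i|\geqslant r+3$, and the value $\xi(i)$ occurs only at $\pm i$. If $r\geqslant1$, a second occurrence of this patch would align $i$ with $-i$, and so force $\xi(i+1)=\xi(i-1)$. This is impossible, since exactly one of these two values is less than $|i|$. If $r=0$, the patch occurs only at $\pm j$. Hence $\{0,\pm2\}$ is a class of equal patches, and every other class lies in a pair $\{\pm j\}$.

On $\Vr$, the limit $\W_0$ of $\W$ therefore changes only the entries at $0$ and $\pm2$. The limiting row sums there are $d_0=1+2w_2$ and $d_2=1+w_2+w_4$, and
\[
(\W_0\x)_0=x_0-\frac{2w_2}{d_0}(x_0-x_2),\qquad (\W_0\x)_{\pm2}=x_2+\frac{w_2}{d_2}(x_0-x_2).
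\]
In other words, $\W_0=\I-\bu\bv^\top$ on $\Vr$, where
\[
\bv=\e_0-\frac{\e_2+\e_{-2}}2,\qquad \bu=\frac{2w_2}{d_2}(\bv-\eta\,\e_0),\qquad \eta=1-\frac{d_2}{d_0}=\frac{w_2-w_4}{d_0}.
\]

\textit{The determinant.} Convolving with $(1,2,1)/4$ verifies that
\[
\A^{-1}\bv=4\e_0-2\e_1-2\e_{-1},\qquad (\A^{-1}\e_0)_j=(-1)^{|j|}(N-2|j|).
\]
Hence $\bv^\top\A^{-2}\bv=24$ and $\bv^\top\A^{-2}\e_0=8(N-1)$, so that
\[
\chi:=-\bv^\top\A^{-2}\bu=\frac{16w_2}{d_2}\big(\eta(N-1)-3\big).
\]
We have $w_2/d_2\geqslant1/4$, $\eta>1/(3R)$, and $N-1\geqslant R(9+\gamma_1)$. Therefore $\chi>\gamma_1$.

Write $\T(1)=\I-\X$, where $\X=\B=\gamma\A^2$ for a consistent scheme and $\X=(\I+\B^{-1})^{-1}$ for HQS. In both cases $\X$ is positive definite. On $\Vr$, the matrix determinant lemma gives
\[
\det(\I-\W_0\T(1))=\det\big(\X+\bu\bv^\top(\I-\X)\big)=\det(\X)\,\big(1-\bv^\top\bu+\bv^\top\X^{-1}\bu\big).
\]
The last factor is $1-\bv^\top\bu-\chi/\gamma$ in the first case and $1-\chi/\gamma$ in the second. Since $\bv^\top\bu=2w_2/d_0+w_2/d_2>0$, both are negative for $\gamma\leqslant\gamma_1$. By continuity and the compactness of $[\gamma_0,\gamma_1]$, both determinants remain negative on this interval when $\W_0$ is replaced by $\W$, for all small $\tau$. Lemma~\ref{lem:loop} completes the proof.
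\end{proof}

The bound on $N$ is generous. For $N=17$, $R=3$, and $r\leqslant5$, the same formulas give $\chi=4/5$ and $\bv^\top\bu=13/20$. So for each $0<\gamma<16/7$, ISTA, FISTA, and ADMM diverge on a $17\times17$ image when $\tau$ is small.

Conjecture~1.1 of \cite{banerjee} concerns a primitive stochastic $\W$, with left Perron vector $\boldsymbol\pi$, and a positive semidefinite $\mathbf Q$, with spectral radius $\varrho$, such that $\mathbf Q\e\leqslant\varrho\e$ and $\boldsymbol\pi^\top\mathbf Q\e>0$. It asserts that
\[
\W(\I-\gamma\mathbf Q)\qquad\text{and}\qquad\I-\W+(\I+\gamma\mathbf Q)^{-1}(2\W-\I)
\]
have spectral radius less than one for $0<\gamma<2/\varrho$. In Thm.~\ref{thm:nlm}, $\W$ is primitive, and $\mathbf Q=\A^\top\!\A$ satisfies $\mathbf Q\e=\e$ and $\varrho=1$. The two matrices are the transition matrices of ISTA and ADMM. Taking $\gamma=1$, we see that both assertions are false.

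\section{Conclusion}

Strong convexity guarantees the convergence of PnP even when the denoiser and the data step use different metrics. For ISTA, ADMM, and HQS with steps up to $1/L$, the mismatch that can always be tolerated is exactly $(\kappa-1)/(\kappa+1)<\sqrt{\mu/L}$. With no condition on the denoiser, standard PnP-ISTA is safe only for very mild blurs, and it can fail with NLM. We leave open the optimal thresholds for FISTA and for steps beyond $1/L$.

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}

For (a)--(c), we verify \eqref{test} for the symbols \eqref{symbols}. In each case, $\vartheta\gamma\mu>\rho_0\delta^2$ is the stated hypothesis, and convergence follows from Lemmas~\ref{lem:test} and \ref{lem:loop}. Fix $|\lambda|\geqslant1$ and $\beta\in[0,\Gamma]$.

\textit{ISTA, $\Gamma\leqslant1$.} Take $a=t(\lambda,\Gamma)$, $\rho_0=\Gamma$, and $\vartheta=1$. Then $|a|\leqslant1-\Gamma$, so $\rho\geqslant\Gamma$, and $|t-a|^2\leqslant(\Gamma-\beta)^2\leqslant\rho(\Gamma-\beta)$.

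\textit{ISTA, $1<\Gamma<2$.} Take $a=0$, $\rho_0=1$, and $\vartheta=2-\Gamma$. Then $|t|^2\leqslant(1-\beta)^2\leqslant1-\vartheta\beta$.

\textit{HQS.} Take $a=t(\lambda,\Gamma)$, $\rho_0=\Gamma/(1+\Gamma)$, and $\vartheta=1/(1+\Gamma)$. Then $\rho\geqslant\rho_0$, and
\[
|t-a|\leqslant\frac{\Gamma-\beta}{1+\Gamma}=\rho_0-\vartheta\beta\leqslant\rho.
\]

\textit{ADMM, $\Gamma\leqslant1$.} Take $a=t(\lambda,\Gamma)$, $\rho_0=\Gamma$, and $\vartheta=1$. Since $\re\sigma\geqslant0$, we have $|1+\sigma\beta|\geqslant1$ on $[0,\Gamma]$. Thus $|a|\leqslant1-\Gamma$ and $\rho\geqslant\Gamma$. Moreover,
\[
\rho=\re\frac{\sigma+\Gamma}{1+\sigma\Gamma}=\frac{(1+\Gamma^2)\re\sigma+\Gamma(1+|\sigma|^2)}{|1+\sigma\Gamma|^2}\geqslant\frac{\Gamma|1+\sigma|^2}{|1+\sigma\Gamma|^2}.
\]
Using $|1-\sigma|\leqslant1$, we obtain
\[
|t-a|^2=\frac{(\Gamma-\beta)^2|1-\sigma^2|^2}{|1+\sigma\beta|^2|1+\sigma\Gamma|^2}\leqslant(\Gamma-\beta)\frac{\Gamma|1+\sigma|^2}{|1+\sigma\Gamma|^2}\leqslant\rho(\Gamma-\beta).
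\]

\textit{ADMM, $\Gamma>1$.} Take $a=1-\Gamma$, $\rho_0=\rho=\Gamma$, and $\vartheta=1/(2\Gamma)$. The map $\sigma\mapsto(\sigma+\beta)/(1+\sigma\beta)$ has real coefficients and no pole in the disk $|1-\sigma|\leqslant1$. It sends this disk onto the disk whose diameter joins $\beta$ and $\beta'=(2+\beta)/(1+2\beta)$. Hence
\[
|t-a|\leqslant\max\{\Gamma-\beta,\ |\Gamma-\beta'|\}.
\]
If $\beta\leqslant1$, then $\beta\leqslant\beta'\leqslant2-\beta$, and so $|\Gamma-\beta'|\leqslant\Gamma-\beta$. If $\beta>1$, then $1/2<\beta'<1$, and so $|\Gamma-\beta'|\leqslant\Gamma-1/2$. In both cases, $|t-a|\leqslant\Gamma-\vartheta\beta\leqslant\rho$.

\textit{FISTA.} We first show that the scheme with $\alpha_k\equiv1$ is stable. If it is not, take $\x,c,m$ as in the proof of Lemma~\ref{lem:test}, and put $S=m+q(\x)/c$. Then $m\leqslant1$ and $1-\delta\leqslant c\leqslant2$, so $S\geqslant\gamma\mu/2>0$. The vector $\y=\M\x-c\x$ is the component of $(\M-\I)\x$ orthogonal to $\x$, whence $\|\y\|\leqslant\delta$. Identity \eqref{energy} reads $c+q(\x)=(1-\sigma^2)(c(1-m)-\langle\y,\B\x\rangle)$, that is,
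\[
S+(1-m)\sigma^2=-(1-\sigma^2)\langle\y,\B\x\rangle/c .
\]
We have $|1-\sigma^2|\leqslant3$, $\|\B\x\|^2\leqslant m\leqslant S$, and $\delta/c\leqslant(\kappa-1)/2$. So the right side has modulus at most $\frac32(\kappa-1)\sqrt S$.

The left side is $(\omega-\mathrm i\sqrt S)(\omega+\mathrm i\sqrt S)$, where $\omega=\sqrt{1-m}\,\sigma$ satisfies $|1-\omega|\leqslant1$. Both factors have modulus at least $\sqrt{1+S}-1$, and one of them has modulus at least $\sqrt S$. It follows that $\sqrt{1+S}\leqslant1+\frac32(\kappa-1)$, and so
\[
\gamma\mu\leqslant2S\leqslant6(\kappa-1)+\tfrac92(\kappa-1)^2\leqslant6\kappa(\kappa-1),
\]
contrary to (d). This proves stability. In particular, $\I-\W(\I-\B)$ is invertible, so there is a unique solution of
\begin{equation}
\label{fixed}
\bar\x=\W(\bar\x-\gamma\nabla\ell(\bar\x)).
\end{equation}
We pass to variable $\alpha_k$ as in \cite[Lemma~3.1]{fista}. The errors $(\x_k-\bar\x,\x_{k-1}-\bar\x)$ evolve by matrices that converge to a matrix of spectral radius less than one. In a suitable operator norm, these matrices are eventually bounded by a constant less than one. This gives linear convergence.

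\textit{The limit.} For $k\geqslant1$ the iterates lie in $\cR(\W)$, where $f$ is continuous. Hence $f(\x_k)\to f(\bar\x)$. For ISTA and FISTA, the limit satisfies \eqref{fixed}. The same holds for ADMM, because $\bar\x=\prox_{\gamma\ell}(2\bar\x-\bar\z)$ means $\bar\z=\bar\x-\gamma\nabla\ell(\bar\x)$. The gradient of $\ell$ for $\langle\cdot,\cdot\rangle_\D$ is $\M^{-1}\nabla\ell$, so Thm.~\ref{thm:known} gives $\x^\star=\W(\x^\star-\gamma\M^{-1}\nabla\ell(\x^\star))$. Thus $\bu=\bar\x-\x^\star$ satisfies
\[
\bu=\W\big(\bu-\B\bu-\gamma(\I-\M^{-1})\nabla\ell(\x^\star)\big).
\]
Put $E=q(\bu)+\langle\bu,\B\bu\rangle$. Then $\|\bu\|^2\leqslant E/(\gamma\mu)$ and $\|\B\bu\|^2\leqslant\Gamma E$. By \eqref{q},
\[
E=-\big\langle(\M-\I)\bu,\ \B\bu+\gamma\nabla\ell(\x^\star)\big\rangle\leqslant\delta\sqrt{L/\mu}\,E+\gamma\delta\|\bu\|\,\|\nabla\ell(\x^\star)\| .
\]
Each of (a)--(d) implies $\delta\sqrt{L/\mu}<1$. Moving the first term to the left and using $E\geqslant\gamma\mu\|\bu\|^2$ gives \eqref{bias}. \qed

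\subsection{Proof of Theorem~\ref{thm:gain}}

Kernel denoisers satisfy $\|\W\|_\infty=1$, which gives the first assertion. Suppose that $\cG\leqslant1$. For unimodular $\omega_j$, the sum $\sum_j\omega_j\T_N(\lambda)_{ij}$ is an analytic function of $1/\lambda$ on the unit disk, is bounded by one, and vanishes at the origin. The Schwarz lemma gives $\|\T_N(\lambda)\|_\infty\leqslant1/|\lambda|$, and the second assertion follows. We prove the third in three steps.

\textit{Step 1: Kernel denoisers can copy pixels.} Call a map $\psi$ from the $n$ pixels to themselves \textit{acyclic} if every orbit reaches a fixed point, and put $(\W_\psi\z)_i=z_{\psi(i)}$. We claim that $\W_\psi$ is then a limit of kernel denoisers. Let $k_i\leqslant n-1$ be the number of steps from $i$ to a fixed point, and define
\[
\K_\varepsilon=\sum_{k_i=0}\e_i\e_i^\top+\sum_{k_i>0}\varepsilon^{2k_i-1}(\varepsilon\e_i+\e_{\psi(i)})(\varepsilon\e_i+\e_{\psi(i)})^\top+\varepsilon^{2n}\e\e^\top .
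\]
This matrix is positive semidefinite with positive entries. A pixel $j\neq i$ with $\psi(j)=i$ has $k_j=k_i+1$, so it contributes $O(\varepsilon^{2k_i+1})$ to row $i$. That row is therefore $\varepsilon^{2k_i}(\e_{\psi(i)}^\top+O(\varepsilon))$, which proves the claim. The eigenvalues of the transition matrix depend continuously on $\W$. So it suffices to find $N$ and an acyclic $\psi$ such that $\det(\I-\W_\psi\T_N(\lambda))$ has a zero with $|\lambda|>1$.

\textit{Step 2: A loop that amplifies.} If $N_0$ divides $N$, then $\T_N$ acts on $N_0$-periodic images as $\T_{N_0}$. Having norm greater than one and being nondiagonal are thus both inherited by multiples of a grid size. We may therefore fix one $\T=\T_{N_0}$, pixels $i$ and $i'\neq j'$, and a point $\lambda_0$ such that
\[
|\lambda_0|>1,\qquad \sum_j|\T_{ij}(\lambda_0)|>1,\qquad \T_{i'j'}(\lambda_0)\neq0,\qquad \T_{i'i'}(\lambda_0)\neq1 .
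\]
Here we have perturbed $\lambda_0$, using that the entries of $\T$ are rational and vanish at infinity. Choose roots of unity $\omega_j$ such that $g=\sum_j\omega_j\T_{ij}$ satisfies $|g(\lambda_0)|>1$. For a large integer $J$, the rational function
\[
\Phi=\frac{g^J\,\T_{i'j'}}{1-\T_{i'i'}}
\]
has $|\Phi(\lambda_0)|>1$ and $\Phi(\infty)=0$. The image of $\{|\lambda|>1\}$ under $\Phi$ is an open connected subset of the Riemann sphere that meets both sides of the unit circle. It contains an arc of this circle, and hence a root of unity $1/\omega_*$. So at some point $\lambda_1$ with $|\lambda_1|>1$,
\begin{equation}
\label{close}
\T_{i'i'}+\omega_*\,g^J\,\T_{i'j'}=1 .
\end{equation}

Let $U$ be the finite group generated by $\omega_*$ and the $\omega_j$. We use the labels $(k,\omega)$, where $0\leqslant k\leqslant J$ and $\omega\in U$, and one extra label $o$. To each label $a$ we assign a pixel $i_a\in\Z_{N_0}^2$ and a labeling $j\mapsto P(a,j)$ of $\Z_{N_0}^2$:
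\begin{itemize}
\item for $a=(k,\omega)$ with $k\geqslant1$, let $i_a=i$ and $P(a,j)=(k-1,\omega\omega_j)$;
\item for $a=(0,\omega)$, let $i_a=i'$, $P(a,i')=a$, $P(a,j')=(J,\omega\omega_*)$, and $P(a,j)=o$ otherwise;
\item for $a=o$, let $i_a=i$ and $P(a,j)=o$.
\end{itemize}
The map $a\mapsto P(a,i_a)$ either lowers $k$ or fixes $a$, so it is acyclic. Define a matrix indexed by the labels,
\[
\bS(\lambda)_{aa'}=\sum_{j:\,P(a,j)=a'}\T_{i_aj}(\lambda).
\]
The nonzero vector with entries $\omega\,g(\lambda_1)^k$ at $(k,\omega)$ and $0$ at $o$ is fixed by $\bS(\lambda_1)$. For the rows with $k\geqslant1$ this is the definition of $g$, and for those with $k=0$ it is \eqref{close}. Thus $\det(\I-\bS(\lambda))$ vanishes at $\lambda_1$. It is not identically zero, since it tends to $1$ at infinity.

\textit{Step 3: Placing the loop in one image.} Given an integer $d$, take a multiple $N$ of $N_0$ so large that $\Z_N^2$ contains disjoint squares $Q_a$ of radius $d$, one for each label, with centers $c_a\equiv i_a\pmod{N_0}$. Define
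\[
\psi(j)=c_{P(a,\,j\bmod N_0)}\quad(j\in Q_a),\qquad \psi(j)=c_o\quad\text{outside the squares}.
\]
This map is acyclic by Step~2. Since $\W_\psi$ factors through the values at the centers,
\[
\det(\I-\W_\psi\T_N)=\det(\I-\bS_d),\qquad (\bS_d)_{aa'}=\sum_{j:\,\psi(j)=c_{a'}}(\T_N)_{c_aj}.
\]
By periodicity, $\bS_{aa'}$ is the sum of $(\T_N)_{c_aj}$ over all $j\in\Z_N^2$ with $P(a,j\bmod N_0)=a'$. The two sums have the same terms inside $Q_a$, so
\begin{equation}
\label{tail}
|(\bS_d-\bS)_{aa'}|\leqslant\sum_{j\notin Q_a}|(\T_N)_{c_aj}| .
\end{equation}

We bound this tail by polynomial approximation, following \cite{demko}. For $\lambda$ in a compact subset of $\{|\lambda|>1\}$, the functions $t(\lambda,\cdot)$ are analytic and uniformly bounded on a fixed complex neighborhood of $[0,\Gamma]$. By Bernstein's theorem \cite[Thm.~8.2]{trefethen}, polynomials of degree $k$ approximate them on $[0,\Gamma]$ with error at most $C_0\theta^k$, for fixed $C_0$ and $\theta<1$. The symmetric matrix $\gamma\A_N^\top\A_N$ has its spectrum in $[0,\Gamma]$, and it couples only pixels within a distance $d_h$ that is independent of $N$. Hence $|(\T_N)_{cj}|\leqslant C_0\theta^k$ whenever the distance between $c$ and $j$ exceeds $kd_h$.

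The number of pixels at a given distance from $c_a$ grows at most linearly with the distance. So \eqref{tail} tends to zero as $d\to\infty$, uniformly in $N$ and locally uniformly in $\lambda$. By Hurwitz's theorem, for large $d$ the function $\det(\I-\bS_d(\lambda))$ has a zero near $\lambda_1$, and thus one with $|\lambda|>1$. Step~1 completes the proof. \qed

\end{document}
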